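\documentclass[reqno]{amsart}
\usepackage{amssymb,enumerate}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\NF}{\mathsf{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\bn}{\mathbf{n}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\title[Global Convergence of an Adaptive Newton Method]{Global and Almost Everywhere Convergence\\ of an Adaptive Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Amrein and Wihler proved that their adaptive Newton method drives the residual to zero if the iterates stay in a compact set and uniformly away from singularities. We remove these assumptions on the iterates. In Banach spaces, an initial guess in the attractor of a regular zero under the continuous Newton method is led to that zero for all tolerances below an explicit bound. Our main result also covers orbits that run close to singularities. For a generic complex polynomial and every small fixed tolerance $\tau$, the method converges quadratically from all points of the plane outside a closed set of Hausdorff dimension between $1$ and $1+C\tau^{1/3}$. Some genericity is needed: there are quartics with attracting cycles for arbitrarily small tolerances.
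\end{abstract}

\keywords{Damped Newton method, Newton flow, step size control, basin boundaries, Hausdorff dimension.}
\subjclass[2020]{65J15, 65H04, 37N30, 37C45}

\maketitle

\section{Introduction}

Consider a differentiable operator $\F:\Omega\to Y$, where $X$ and $Y$ are Banach spaces and $\Omega\subset X$ is open. A damped Newton method for the equation $\F(x)=0$ has the form
\begin{equation}\label{eq:damped}
x_{n+1}=x_n+t_n\NF(x_n),\qquad \NF(x)=-\F'(x)^{-1}\F(x),
\end{equation}
with step sizes $t_n\in(0,1]$. Full steps give quadratic convergence near a regular zero. Farther away they produce fractal basin boundaries, and they may fail on open sets of initial guesses.

Continuing the work in~\cite{SW}, Amrein and Wihler~\cite{AW} viewed \eqref{eq:damped} as the Euler scheme for $\dot x=\NF(x)$ and proposed the rule
\begin{equation}\label{eq:rule}
t_n=\min\Bigl(\sqrt{2\tau/\norm{\NF(x_n)}_X},\,1\Bigr),
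\end{equation}
where $\tau>0$ is a tolerance. Their convergence result \cite[Theorem~2.4]{AW} assumes that, for all small $\tau$,
\begin{enumerate}[(A)]
\item the iterates are well defined,
\item the inverses $\F'(x_n)^{-1}$ are uniformly bounded, and
\item the polygon through the iterates lies in a compact subset of $\Omega$ on which $\F'$ is Lipschitz continuous.
\end{enumerate}
It concludes that $\F(x_n)\to0$ if $\tau$ is small enough. The result does not say which initial guesses satisfy (A)--(C), or which zero is found. Moreover, (B) excludes close encounters with singularities of $\F'$, which are the cause of the chaotic behavior. The main observations of~\cite{AW}, namely convergence from nearly all initial guesses and nearly smooth basin boundaries, rest on experiments.

Variants of \eqref{eq:rule} appear in \cite{AW2,Am}, and other adaptive damping strategies are analyzed in \cite{PT,He,BBP}. The closest general result is due to Potschka \cite[Theorem~3]{Po}. For a different rule, backward step control, he proves convergence to the endpoint of the Newton path when a neighborhood of this path is free of singularities. The admissible tolerance depends on the initial guess.

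For complex polynomials and a \emph{constant} step size, \eqref{eq:damped} is a rational map. Its relation to the Newton flow, including convergence for small steps and nondegenerate polynomials, is studied in \cite{Sa,FS,Me}; see \cite{Pal} for recent results and \cite{Sa,EG} for computed dimensions of basin boundaries. Constant damping converges only linearly, and no rational iteration is generally convergent in degree four or higher~\cite{Mc}. This obstruction can be avoided by descent methods that use complex conjugation \cite{SS,Ka}, or by random steps~\cite{Su}; the method of~\cite{Ka} even comes with results on one-dimensional basin boundaries. These approaches do not cover \eqref{eq:rule}. The iteration is deterministic and not holomorphic, and it is not a descent method: near a zero of $\F'$ its updates are arbitrarily long, however small $\tau$ is.

The purpose of this paper is to prove convergence of \eqref{eq:damped}--\eqref{eq:rule} with no hypothesis on the iterates. Theorem~\ref{thm:banach} does so in Banach spaces. It identifies the limit, gives an explicit tolerance, and is the counterpart of Potschka's theorem for \eqref{eq:rule}. Our main result, Theorem~\ref{thm:main}, fixes the tolerance \emph{before} the initial guess. For a generic complex polynomial and all small $\tau$, the set $E_\tau\subset\C$ of initial guesses from which the method fails satisfies
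\[
1\le\dimH E_\tau\le1+C\tau^{1/3}.
\]
So the method converges almost everywhere, and the dimension of its basin boundaries tends to one. Theorem~\ref{thm:cycles} shows that almost everywhere convergence can fail for non-generic polynomials, even as $\tau\to0$.

\section{The Adaptive Newton Method in Banach Spaces}

In this section $\F'$ is assumed to be locally uniformly continuous. This holds if $\F'$ is locally Lipschitz, and for every $C^1$ map if $\dim X<\infty$. We omit the subscripts of norms.

\subsection{Newton Paths and Step Size Control}

Let $x_\infty$ be a regular zero of $\F$, so that $\F'(x_\infty)$ is invertible. Its \emph{attractor} $\A(x_\infty)$ consists of the points $x_0$ whose trajectory under $\dot x=\NF(x)$ exists for all $t\ge0$ and tends to $x_\infty$. Along trajectories, $\F(x(t))=e^{-t}\F(x_0)$. By the inverse function theorem, $x_0\in\A(x_\infty)$ if and only if there is a continuous \emph{Newton path} $\gamma:[0,1]\to\Omega$, along which $\F'$ is invertible, with
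\[
\gamma(1)=x_0,\qquad\gamma(0)=x_\infty,\qquad\F(\gamma(\lambda))=\lambda\F(x_0).
\]
Since the path is compact, there always exist $\beta,r>0$ and a nondecreasing function $\omega$, with $\omega(0+)=0$ and $\omega(r)\le\frac12$, such that the closed $r$-neighborhood $U$ of the path lies in $\Omega$ and
\begin{equation}\label{eq:data}
\norm{\F'(\gamma(\lambda))^{-1}}\le\beta,\qquad
\beta\norm{\F'(x)-\F'(\tilde x)}\le\omega(\norm{x-\tilde x})
\end{equation}
for $\lambda\in[0,1]$ and $x,\tilde x\in U$.

\begin{algorithm}[Amrein and Wihler \cite{AW}]\label{alg}
Given $\tau>0$ and $x_0\in\Omega$, iterate \eqref{eq:damped} with the step sizes \eqref{eq:rule}, where $t_n=1$ if $\F(x_n)=0$.
\end{algorithm}

\subsection{A Convergence Result}

\begin{theorem}\label{thm:banach}
Let $x_0\in\A(x_\infty)$, let $\beta,r,\omega$ be as above, and put $\ell=\beta\norm{\F(x_0)}$. Suppose that $\tau$ is so small that $\kappa=\omega(2\sqrt{\tau\ell})$ satisfies
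\begin{equation}\label{eq:tol}
\kappa\le\tfrac14,\qquad 8\ell\kappa<r.
\end{equation}
Then the iterates of Algorithm~\ref{alg} are well defined, belong to $\A(x_\infty)$, stay within $8\ell\kappa$ of the Newton path, and converge to $x_\infty$. At most $4\sqrt{\ell/\tau}$ steps have $t_n<1$. The convergence is superlinear, and it is quadratic if $\F'$ is Lipschitz near $x_\infty$.

Moreover, $\A(x_\infty)$ is open, and for each compact $S\subset\A(x_\infty)$ there is $\tau_S>0$ such that $x_n\to x_\infty$ whenever $x_0\in S$ and $\tau\le\tau_S$.
\end{theorem}

\begin{remark}
For the operators considered here, the theorem covers every $x_0$ for which (A)--(C) hold with constants and a compact set independent of~$\tau$. Indeed, the updates then have length $\Oh(\sqrt\tau)$. Hence \eqref{eq:descent} and \eqref{eq:drift} below hold along the polygons with $\kappa=\Oh(\sqrt\tau)$, and the polygons have uniformly bounded length. By the Arzel\`a--Ascoli theorem, a subsequence converges as $\tau\to0$ to a curve from $x_0$ to a zero. Along this curve $\F'$ is invertible, and $\F$ moves monotonically on the segment from $\F(x_0)$ to $0$. As $\F$ is locally injective there, the curve is a reparametrized Newton path.
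\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:banach}]
Write $y_n=\F(x_n)$. If $\norm{x-\gamma(\lambda)}\le r$, then \eqref{eq:data} gives
\begin{equation}\label{eq:inv}
\norm{\F'(x)^{-1}}\le2\beta,\qquad
\norm{x-\gamma(\lambda)}\le2\beta\norm{\F(x)-\lambda y_0}.
\end{equation}
For $2\beta\norm v\le r$, the map
$u\mapsto u-\F'(\gamma(\lambda))^{-1}(\F(\gamma(\lambda)+u)-\lambda y_0-v)$
is a $\frac12$-contraction of the ball $\norm u\le r$. So there is exactly one point $\Xi(\lambda,v)$ within $r$ of $\gamma(\lambda)$ at which $\F=\lambda y_0+v$, and $\Xi$ is continuous. This point has the Newton path $s\mapsto\Xi(s\lambda,sv)$, and therefore lies in $\A(x_\infty)$.

Let $\lambda_n=\prod_{k<n}(1-t_k)$. We show by induction that
\[
\norm{x_n-\gamma(\lambda_n)}<r,\qquad\norm{y_n}\le\norm{y_0},\qquad
\norm{y_n-\lambda_ny_0}\le4\kappa(\norm{y_0}-\norm{y_n}).
\]
This is clear for $n=0$. Assume it for some $n$. Then $\norm{\NF(x_n)}\le2\beta\norm{y_n}\le2\ell$, so the update has length at most $2\sqrt{\tau\ell}$. For $0\le t\le t_n$ put $\hat x(t)=x_n+t\NF(x_n)$ and $\lambda(t)=(1-t)\lambda_n$. As long as $\norm{\hat x-\gamma\circ\lambda}\le r$ on $[0,t]$, we have $\F(\hat x(t))=(1-t)y_n+w(t)$ with $\norm{w(t)}\le2\kappa t\norm{y_n}$. Hence
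\begin{equation}\label{eq:descent}
\norm{\F(\hat x(t))}\le(1-t/2)\norm{y_n}.
\end{equation}
It follows that $\norm{w(t)}\le4\kappa(\norm{y_n}-\norm{\F(\hat x(t))})$, and so
\begin{equation}\label{eq:drift}
\norm{\F(\hat x(t))-\lambda(t)y_0}\le4\kappa(\norm{y_0}-\norm{\F(\hat x(t))}).
\end{equation}
By \eqref{eq:inv}, $\norm{\hat x(t)-\gamma(\lambda(t))}\le8\ell\kappa<r$. By continuity these bounds persist up to $t=t_n$, which completes the induction. We also obtain $x_n=\Xi(\lambda_n,y_n-\lambda_ny_0)\in\A(x_\infty)$.

Put $b_n=\beta\norm{y_n}$. If $t_n<1$, then $t_n\ge\sqrt{\tau/b_n}$, and \eqref{eq:descent} gives $\sqrt{b_{n+1}}\le\sqrt{b_n}-\sqrt\tau/4$. This happens at most $4\sqrt{\ell/\tau}$ times. All other steps are full Newton steps and at least halve the residual. After the first of them $\lambda_n=0$, so $x_n\to x_\infty$ by \eqref{eq:inv}, with the rate of the classical method.

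Finally, the points $\Xi(1,v)$ with $4\beta\norm v\le r$ fill a neighborhood of $x_0$. Their Newton paths stay within $r/2$ of $\gamma$. They all satisfy \eqref{eq:data} with $2\beta$, $2\omega$ and one smaller radius. Thus the tolerance can be chosen locally uniformly, and hence uniformly on compact sets.
\end{proof}

\section{Application to Algebraic Equations}

\subsection{Convergence for a Fixed Tolerance}

Let $X=Y=\C$, and let $\F=p$ be a polynomial of degree $d\ge2$. Denote by $P$ the set of zeros of $p'$. We call $p$ \emph{nondegenerate} if
\begin{enumerate}[(N1)]
\item $p$ and $p'$ have only simple zeros, and
\item no trajectory of $\dot z=\NF(z)$ runs from one point of $P$ to another.
\end{enumerate}
Let $E_\tau$ be the set of initial guesses for which Algorithm~\ref{alg} hits $P$ or does not converge to a root of $p$.

\begin{theorem}\label{thm:main}
For every nondegenerate polynomial $p$ there are $\tau_p,C_p>0$ such that, for $0<\tau\le\tau_p$, the set $E_\tau$ is closed and
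\[
1\le\dimH E_\tau\le1+C_p\tau^{1/3}<2.
\]
In particular, for each such $\tau$, Algorithm~\ref{alg} converges quadratically to a root from an open dense set of initial guesses of full Lebesgue measure in $\C$.
\end{theorem}

\begin{remark}
Since $\arg p$ is constant on trajectories, (N2) holds if the critical values have pairwise different arguments. Together with (N1), this defines an open set of polynomials of full measure. Indeed, outside an algebraic set there are $d-1$ different critical values, and then $p+b$ qualifies for all $b\in\C$ outside finitely many lines and points.
\end{remark}

\begin{remark}
The tolerance in \eqref{eq:tol} tends to zero as the Newton path approaches $P$, so Theorem~\ref{thm:main} does not follow from Theorem~\ref{thm:banach}. An orbit may oscillate about a critical point, be thrown arbitrarily far away, and come back to any critical point, any number of times. We shall see that orbits in $E_\tau$ follow a map of the real line, except for rare long jumps. We treat this map by the standard tools of first returns and bounded distortion, and we bound the dimension by covering with cylinder sets, as is done for infinite iterated function systems~\cite{MU}.
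\end{remark}

For the proof we may take $p$ monic. We write $E=E_\tau$ and
\[
\eps=\sqrt{2\tau},\qquad\sigma=\eps^{2/3}=(2\tau)^{1/3},\qquad V=\NF\,|\NF|^{-1/2}.
\]
Throughout, $\tau$ is sufficiently small. Constants $C$, and those implied by $\Oh$, $\lesssim$ and $\asymp$, depend only on $p$. Let $T:\C\setminus P\to\C$ be the iteration map. It is continuous, and $Tz=z+\eps V(z)$ outside an $\Oh(\tau)$-neighborhood of the roots. By Theorem~\ref{thm:banach}, $E$ avoids a fixed neighborhood of the roots. Hence the basins of the roots under $T$ are open and $E$ is closed. Also $P\subset E$ and $T(E\setminus P)\subset E$.

\subsection{The Iteration near a Critical Point}

For $c\in P$ let $a=p(c)/p''(c)$, and choose $b\in\C$ with $b^2/a>0$ and $|b|^3=|a|$. Near $c$ we use the coordinate
\[
z=c+\sigma b\zeta,\qquad\zeta=\xi+i\eta=\rho e^{i\theta},
\]
and we mark the coordinates of $Tz$ by a plus sign. Since $\NF$ has a simple pole with residue $-a$ at $c$,
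\begin{equation}\label{eq:chart}
\zeta^+=\zeta-\bar\zeta\rho^{-3/2}q(\sigma\zeta),
\end{equation}
where $q$ is smooth near $0$, independent of $\tau$, and $q(0)=1$. For small $\sigma\rho$ this gives
\begin{equation}\label{eq:xieta}
\xi^+=\xi(1-\rho^{-3/2})+\Oh(\sigma\rho^{1/2}),\qquad
\eta^+=\eta(1+\rho^{-3/2})+\Oh(\sigma\rho^{1/2}).
\end{equation}
For a small $r>0$ let $D_c=\{\sigma\rho<r\}$. In the $z$-plane these are disjoint discs that do not depend on $\tau$.

\begin{lemma}\label{lem:thin}
There is a constant $C$ such that, for every small $r$ and then all small $\tau$, we have $|\eta|\le C\sigma(1+\rho^2)$ on $E\cap D_c$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the complement of the union of the attractors of the roots. A trajectory is a lift under $p$ of a segment ending at $0$, so it reaches a root unless it meets $P$. Exactly two trajectories arrive at each $c\in P$. By (N2), together with $c$ they are lifts of the whole ray $[1,\infty)p(c)$. They thus form a closed set that contains no other point of $P$, and $\Gamma$ is the union of these sets. Consequently $p(z)/p(c)\in[1,\infty)$ for $z\in\Gamma$ near $c$. Since
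\[
p(z)/p(c)=1+\tfrac{b^2}{2a}(\sigma\zeta)^2+\Oh(\sigma^3\rho^3),
\]
such points satisfy $|\eta|\le C_0\sigma\rho^2$. Let $C_0$ also bound the implied constants in \eqref{eq:xieta}. Put $K=8C_0$, assume $2Kr\le1$, and define
\[
W=\{|\eta|\ge K\sigma\max(3,\xi^2)\}.
\]
It suffices to show that $W\cap D_c$ does not meet $E$.

Let $\zeta\in W$ with $\sigma\rho\le2r$. Then $K\sigma\eta^2\le|\eta|$, and so $C_0\sigma\rho^2\le|\eta|/4$. Hence the point is not in $\Gamma$, and the errors in \eqref{eq:xieta} are at most $\frac14|\eta|\rho^{-3/2}$. In particular,
\begin{equation}\label{eq:grow}
|\eta^+|\ge(1+\tfrac34\rho^{-3/2})|\eta|.
\end{equation}
If $\rho\ge1$, then $|\xi^+|\le\max(|\xi|,|\eta|)$, so $K\sigma(\xi^+)^2\le|\eta|$. If $\rho<1$, then $|\xi^+|\le\frac54\rho^{-1/2}$, so $K\sigma(\xi^+)^2\le\frac34|\eta|\rho^{-3/2}$. In both cases $\zeta^+\in W$.

Since $\rho\ge3K\sigma$ on $W$, one step changes $\sigma\zeta$ by $\Oh(\sigma^{1/2})$. By \eqref{eq:grow}, every orbit starting in $W\cap D_c$ therefore reaches the set
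\[
\{r\le\sigma\rho\le2r,\ |\sigma\eta|\ge K(\sigma\xi)^2\}.
\]
In the $z$-plane this set is compact, independent of $\tau$, and disjoint from $\Gamma$. By Theorem~\ref{thm:banach}, it does not meet $E$ when $\tau$ is small.
\end{proof}

Let $L$ be a large constant. A point of $E\cap D_c$ is called \emph{deep} if $\rho\le L\sigma$, and \emph{ordinary} otherwise. Ordinary points satisfy $|\sin\theta|\le C(L^{-1}+r)\le\frac1{10}$. The \emph{sign} of an ordinary point is the sign of $\xi$. Put $g(\rho)=\rho-\rho^{-1/2}$.

\begin{lemma}\label{lem:step}
If $r$ is small and $L$ is large, the following hold for ordinary points $z,\tilde z\in E\cap D_c$.
\begin{enumerate}[\rm(a)]
\item We have $Tz\in D_c$ and $\rho^+=|g(\rho)|+\Oh(\sigma(1+\rho)^{1/2})$. If $\rho>1$, then $\frac12\rho^{-1/2}\le\rho-\rho^+\le2\rho^{-1/2}$.
\item If $Tz$ is ordinary, it has the sign of $z$ when $\rho>1$, and the opposite sign when $\rho\le1$.
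\item If $z$ and $\tilde z$ have the same sign and $\tilde\rho\le\rho$, then
\[
|Tz-T\tilde z|\ge\bigl(1+\tfrac12(1-\vartheta)\rho^{-3/2}\bigr)|z-\tilde z|,
\qquad\vartheta=\min\{\tfrac13,\,C\sigma(\rho+\tilde\rho^{-1/2})\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $r$ or $L$.

(a) We have $|\zeta-\bar\zeta\rho^{-3/2}|^2=g(\rho)^2+4\rho^{-3/2}\eta^2$. For $\frac12\le\rho\le2$ the square root exceeds $|g(\rho)|$ by $\Oh(|\eta|)$. For other $\rho$ we have $|g(\rho)|\asymp\max(\rho,\rho^{-1/2})$, and the excess is at most $2\rho^{-1/2}|\eta|/|g(\rho)|$. Lemma~\ref{lem:thin} and \eqref{eq:chart} now give the formula for $\rho^+$. If $\rho>1$, its error term is at most $Cr\rho^{-1/2}\le\frac12\rho^{-1/2}$. If $\rho\le1$, then $\sigma\rho^+\lesssim\sigma^{1/2}$. In both cases $Tz\in D_c$.

(b) By (a), $\rho\le\rho^++2$. So the error in the formula for $\xi^+$ is at most $C(L^{-1}+\sigma)\rho^+<|\xi^+|$. Thus $\xi^+$ has the sign of $\xi(1-\rho^{-3/2})$.

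(c) If $\rho\ge1$, Lemma~\ref{lem:thin} gives $|\sin\theta|\lesssim\sigma\rho$. If $\rho\le1$, we apply that lemma to $Tz$ and obtain $|\eta|\rho^{-3/2}\le|\eta^+|+C\sigma\lesssim\sigma/\rho$. Hence $|\sin\theta|\lesssim\sigma(\rho+\rho^{-1/2})$ at every ordinary point.

The $\zeta$- and $\bar\zeta$-derivatives of \eqref{eq:chart} are $1+\frac34\rho^{-3/2}e^{-2i\theta}$ and $-\frac14\rho^{-3/2}$, up to $\Oh(\sigma\rho^{-1/2})$. So, on $D_c\setminus\{c\}$, every unit vector $v$ satisfies
\[
\langle DT\,v,v\rangle\ge1+\tfrac12\rho^{-3/2}(1-3\sin^2\theta-C\sigma\rho).
\]
The segment from $z$ to $\tilde z$ avoids $c$, and on it both the modulus and $|\sin\theta|$ are largest at an endpoint. Integration along the segment proves (c).
\end{proof}

From now on $r$ and $L$ are fixed, and constants may depend on them.

\subsection{A One-Dimensional Model}

Let $h:\R\to(0,\infty)$ be the inverse of $g$, and let $h^k$ denote its iterates. Then $h(0)=1$ and $h'=(1+\frac12h^{-3/2})^{-1}\in(0,1)$. It follows that
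\begin{equation}\label{eq:h}
0<(\log h)'(y)\le\frac{2}{\max(1,|y|)},\qquad
0<(\log h')'=\tfrac34h^{-5/2}(h')^2\lesssim\min(1,h^{-5/2}).
\end{equation}
Let $x\in[0,1]$ and $k\ge1$. From $h^k(x)-h^{k-1}(x)=h^k(x)^{-1/2}$ we see that $h^k(x)^{3/2}$ has increments in $[1,\frac32]$. Hence $h^k(x)\asymp k^{2/3}$. By \eqref{eq:h}, the functions $\log(h^k)'$ are then uniformly Lipschitz on $[0,1]$. The interval $h^k([0,1])=[h^k(0),h^{k+1}(0)]$ has length comparable to $k^{-1/3}$, so $(h^k)'\asymp k^{-1/3}$ on $[0,1]$.

For $n\ge0$ define
\[
\phi_n:[0,1]\to(0,1],\qquad\phi_n(x)=h(-h^n(x)).
\]
These are the inverse branches of the first return of $|g|$ to $[0,1]$. Their images $I_n$ have disjoint interiors. Since $h(-u)\asymp(1+u)^{-2}$ for $u\ge0$,
\begin{equation}\label{eq:phi}
\phi_n\asymp(n+1)^{-4/3},\qquad|\phi_n'|\asymp(n+1)^{-7/3},\qquad|\phi_n'|\le\tfrac23.
\end{equation}
By \eqref{eq:h}, $\log\phi_n$ and $\log|\phi_n'|$ are Lipschitz, uniformly in $n$. For a word $\bn=(n_1,\dots,n_l)$ put $\phi_\bn=\phi_{n_1}\circ\dots\circ\phi_{n_l}$ and $I_\bn=\phi_\bn([0,1])$. Summing a geometric series shows that $\log|\phi_\bn'|$ is uniformly Lipschitz as well. Thus $|\phi_\bn'|\asymp|I_\bn|$.

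For a given constant $C_1$, put $\chi_n=1+C_1\sigma(n+1)^{2/3}$. The intervals $\phi_\bn(I_n)$, $n\ge0$, lie in $I_\bn$, have disjoint interiors, and have length $\Oh(|I_\bn|(n+1)^{-7/3})$. Hence $\sum_n|\phi_\bn(I_n)|\chi_n\le(1+C\sigma)|I_\bn|$. By induction on $l$,
\begin{equation}\label{eq:sum}
\sum_{n_1,\dots,n_l\ge0}|I_\bn|\,\chi_{n_1}\cdots\chi_{n_l}\le(1+C\sigma)^l.
\end{equation}

\subsection{Returns to the Critical Points}

Let $B_c$ be the part of $E\cap D_c$ where $\rho\le1$, and let $B=\bigcup_{c\in P}B_c$. An \emph{approach} of length $n\ge0$ to $c$ is a piece of orbit, numbered backwards,
\[
z_n\mapsto z_{n-1}\mapsto\dots\mapsto z_0,\qquad z_0\in B_c,\quad z_1,\dots,z_n\in E\setminus B.
\]
We write $\rho_k$ for the coordinate $\rho$ of $z_k$ at $c$. The \emph{type} of the approach consists of $n$, $c$ and, if $n\ge1$, the sign of $z_1$. This sign is defined by part (a) of the next lemma.

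\begin{lemma}\label{lem:approach}
Every point of $E$ starts an approach. There is an integer $m\asymp1/\eps$ such that the following hold for approaches $(z_k)$, $(\tilde z_k)$ of the same type.
\begin{enumerate}[\rm(a)]
\item If $k\ge1$ and $z_k$ lies in one of the discs, then $z_k,\dots,z_1$ lie in $D_c$ and have the same sign, and $\rho_k\asymp k^{2/3}$. This is the case for $1\le k\le\min(n,m)$.
\item If $n\le m$, then $|\rho_n-h^n(\rho_0)|\lesssim\sigma n^{4/3}$. With $x=\max(\rho_0,\tilde\rho_0)$,
\[
|z_n-\tilde z_n|\le e^{C\sigma n^{2/3}}(h^n)'(x)\,|z_0-\tilde z_0|\lesssim(n+1)^{-1/3}|z_0-\tilde z_0|.
\]
\item If $n>m$, then $\operatorname{dist}(z_n,P)\gtrsim(\eps n)^2$ and $|z_n-\tilde z_n|\lesssim\eps^{1/3}(\eps n)^4|z_0-\tilde z_0|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be the plane with discs of a small fixed radius about the zeros of $pp'$ removed. Put $H=|p|^{1/(2d)}$. On $G$ we have $|\NF|\asymp H^2\asymp1+|z|$, and $V$ is Lipschitz. Since $Vp'/p=-|\NF|^{-1/2}$, Taylor expansion of $\log|p|$ gives
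\begin{equation}\label{eq:H}
H(z)-H(Tz)=\frac{\eps}{2d}H(z)|\NF(z)|^{-1/2}(1+\Oh(\eps))\asymp\eps,\qquad z\in G.
\end{equation}
So every orbit in $E$ enters one of the discs $D_c$. By Lemma~\ref{lem:step}(a), it then stays in that disc and reaches $B_c$.

(a) The statement on signs is Lemma~\ref{lem:step}(b). By Lemma~\ref{lem:step}(a), $\rho_k^{3/2}-\rho_{k-1}^{3/2}\in[\frac12,3]$ inside $D_c$, so $\rho_k\asymp k^{2/3}$. A step from $G$ has length $\Oh(\eps(1+|z|)^{1/2})$. An approach coming from outside the discs therefore enters $D_c$ at a point $z_k$ with $\sigma\rho_k\ge r/2$, which forces $k\gtrsim1/\eps$. Thus we can take $m=\lfloor\delta_0/\eps\rfloor$ with a small constant $\delta_0$.

(b) Lemma~\ref{lem:step}(a) gives $\rho_k=h(\rho_{k-1}+\Oh(\sigma k^{1/3}))$. As $0<h'<1$, we get $|\rho_k-h^k(\rho_0)|\lesssim\sigma k^{4/3}$. The same holds for $\tilde\rho_k$, and so $\max(\rho_k,\tilde\rho_k)=h^k(x)+\Oh(\sigma k^{4/3})$. Both $\max(\rho_k,\tilde\rho_k)$ and $h^k(x)$ are comparable to $k^{2/3}$. For the pair $z_k,\tilde z_k$ we have $\vartheta\lesssim\sigma k^{2/3}$ in Lemma~\ref{lem:step}(c). The expansion factor there is thus at least
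\[
\max\bigl\{1,\ 1+\tfrac12h^k(x)^{-3/2}-C\sigma k^{-1/3}\bigr\}
\ge\frac{e^{-C\sigma k^{-1/3}}}{h'(h^{k-1}(x))}.
\]
Multiply over $k=1,\dots,n$, and note that $\sigma m^{2/3}\lesssim1$.

(c) By (a), all $z_k$ with $k\ge m$ lie in $G$, if the radius defining $G$ is small enough. Summing \eqref{eq:H} gives $H(z_k)\gtrsim1+\eps(k-m)\gtrsim\eps k$. This proves the first claim, because $\operatorname{dist}(\cdot,P)\asymp H^2$ on $G$.

As $z\to\infty$,
\[
H\sim|z|^{1/2},\qquad H|\NF|^{-1/2}\to\sqrt d,\qquad
\norm{DV}=|\NF'||\NF|^{-1/2}\sim(d|z|)^{-1/2}.
\]
Summing \eqref{eq:H} once more, we find a constant $L_1$ such that, for $k\ge L_1/\eps$, both $z_k$ and $\tilde z_k$ lie in the region
$|z|^{1/2}\ge0.99\,\eps k/(2\sqrt d)$,
and $\eps\norm{DV}\le2.1/k$ in this region. The two points can be joined there by a curve of length at most $\frac\pi2|z_k-\tilde z_k|$. Hence
\[
|z_k-\tilde z_k|\le(1-3.5/k)^{-1}|z_{k-1}-\tilde z_{k-1}|\le(1+4/k)|z_{k-1}-\tilde z_{k-1}|.
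\]
The product of these factors is $\Oh((\eps n)^4)$. The steps with $m<k<L_1/\eps$ contribute factors $1+\Oh(\eps)$, whose product is bounded. By (b), the steps with $k\le m$ contribute $\Oh(\eps^{1/3})$.
\end{proof}

For $z\in B\setminus P$, the point $Tz$ starts an approach of some length $n$. We call its endpoint $Rz$, so that $R$ is the first return map to $B$. To $z\in B_c\setminus P$ we attach a \emph{label}. An ordinary point is labeled by $c$, its sign, and $n$. A deep point is labeled by $c$ and the type of the approach.

\begin{lemma}\label{lem:return}
Let $z,\tilde z\in B_c\setminus P$ have the same label.
\begin{enumerate}[\rm(a)]
\item If the label is ordinary, then $Rz\in B_c$, and $Rz$ is deep or has the sign opposite to that of $z$. Let $\rho,\rho_0,\tilde\rho_0$ be the moduli of $z,Rz,R\tilde z$ in the coordinate $\zeta$. Then $\rho=\phi_n(\rho_0)+\Oh(\sigma)$ and, for a suitable $C_1$,
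\[
|z-\tilde z|\le\min\bigl\{\tfrac34,\ \chi_n\,e^{C|\rho_0-\tilde\rho_0|}\,|\phi_n'(\rho_0)|\bigr\}\,|Rz-R\tilde z|.
\]
\item There are numbers $\Lambda_\alpha$, indexed by the deep labels $\alpha$, with $\sum_\alpha\Lambda_\alpha\lesssim\sigma$, such that $|z-\tilde z|\le\Lambda_\alpha|Rz-R\tilde z|$ if the label is $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:step}(a), $Tz\in D_c$ and $\rho^+\lesssim\sigma^{-1/2}$. So the approach ends in $B_c$ and $n\lesssim\sigma^{-3/4}$. In particular $n\le m$, and $\sigma_n:=\sigma(n+1)^{2/3}$ is $\Oh(\sigma^{1/2})$. Lemma~\ref{lem:step}(b) gives the claim on signs, and shows that the two approaches have the same type. By Lemmas~\ref{lem:step}(a) and~\ref{lem:approach}(b),
\[
\rho=h\bigl(-h^n(\rho_0)+\Oh(\sigma(n+1)^{4/3})\bigr).
\]
By \eqref{eq:h}, $\rho=\phi_n(\rho_0)e^{\Oh(\sigma_n)}$. By \eqref{eq:phi}, this equals $\phi_n(\rho_0)+\Oh(\sigma)$.

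The same holds for $\tilde z$. With $x=\max(\rho_0,\tilde\rho_0)$ we obtain
\[
\max(\rho,\tilde\rho)\le\phi_n(x)\exp(C\sigma_n+C|\rho_0-\tilde\rho_0|),
\]
and $\vartheta\lesssim\sigma_n$ in Lemma~\ref{lem:step}(c). Since $h'(-h^n(x))=(1+\frac12\phi_n(x)^{-3/2})^{-1}$, that lemma gives
\[
|z-\tilde z|\le h'(-h^n(x))\exp(C\sigma_n+C|\rho_0-\tilde\rho_0|)\,|Tz-T\tilde z|.
\]
We combine this with Lemma~\ref{lem:approach}(b), and replace $x$ by $\rho_0$ using the Lipschitz bound for $\log|\phi_n'|$. This yields the second entry of the minimum. For the first, note that by Lemma~\ref{lem:step}(c) the first step expands the distance by at least $\frac43$, and no later step contracts it.

(b) The update $\Delta=Tz-z$ satisfies $\Delta|\Delta|=\sigma^3\NF(z)$. Since $|z-c|\lesssim\sigma^2$, we have $|\Delta|\gtrsim\sigma^{1/2}$. Let $\delta=\min(|\Delta|,|\tilde\Delta|)$. The function $1/\NF$ is bi-Lipschitz near $c$, and $w\mapsto1/(w|w|)$ has Lipschitz constant $\Oh(\delta^{-3})$ on $\{|w|\ge\delta\}$. Therefore
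\[
|z-\tilde z|\lesssim(\sigma/\delta)^3\bigl(|Tz-T\tilde z|+|z-\tilde z|\bigr).
\]
As $\sigma/\delta\lesssim\sigma^{1/2}$, the last term can be absorbed on the left. We now apply Lemma~\ref{lem:approach}. For each $n$ there are boundedly many labels.

\emph{Case 1: $n\le m$ and the approach ends in $B_c$.} Then $\delta\asymp\sigma n^{2/3}$, so $n\gtrsim\sigma^{-3/4}$. We can take $\Lambda_\alpha=Cn^{-7/3}$, with sum $\Oh(\sigma)$.

\emph{Case 2: $n\le m$ and the approach ends at another critical point.} Then $\delta\gtrsim1$. We can take $\Lambda_\alpha=C\sigma^3(n+1)^{-1/3}$, with sum $\Oh(\sigma^3m^{2/3})=\Oh(\sigma^2)$.

\emph{Case 3: $n>m$.} Then $\delta\gtrsim(\eps n)^2$. We can take $\Lambda_\alpha=C\sigma^3\eps^{1/3}(\eps n)^{-2}$, with sum $\Oh(\sigma^3\eps^{-2/3})=\Oh(\sigma^2)$.
\end{proof}

\subsection{The Dimension Estimate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The \emph{itinerary} of length $k$ of $z\in B$ is the sequence of labels of $z,Rz,\dots,R^{k-1}z$. It is defined if none of these points is in $P$.

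First let $z,\tilde z$ share an itinerary of $l$ ordinary labels, with approach lengths $\bn=(n_1,\dots,n_l)$. Let $s_i,\tilde s_i\in[0,1]$ be the coordinates $\rho$ of $R^iz,R^i\tilde z$. The factor $\frac34$ in Lemma~\ref{lem:return}(a) gives $|s_i-\tilde s_i|\le2(\frac34)^{l-i}$, so $\sum_i|s_i-\tilde s_i|\le8$. Define $x_l=s_l$ and $x_{i-1}=\phi_{n_i}(x_i)$. Since $s_{i-1}=\phi_{n_i}(s_i)+\Oh(\sigma)$ and $|\phi_n'|\le\frac23$, we have $|s_i-x_i|\lesssim\sigma$ for all $i$. Hence $|\phi_{n_i}'(s_i)|\le e^{C\sigma}|\phi_{n_i}'(x_i)|$. After enlarging $C_1$, Lemma~\ref{lem:return}(a) and $|\phi_\bn'(x_l)|\asymp|I_\bn|$ yield
\[
|z-\tilde z|\le C|I_\bn|\,\chi_{n_1}\cdots\chi_{n_l}\,|R^lz-R^l\tilde z|.
\]
In such an itinerary the critical point is constant and the signs alternate. So at most $2(d-1)$ itineraries belong to each $\bn$. By \eqref{eq:sum}, the factors in the last display sum to at most $C_2(1+C\sigma)^l$, with a constant $C_2\ge1$.

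A general itinerary of length $k$ consists of $j$ deep labels and at most $j+1$ blocks of ordinary labels. Let $Z$ range over the nonempty sets of points with a given itinerary of length $k$. Since $B$ has bounded diameter, the estimate for blocks and Lemma~\ref{lem:return}(b) give
\[
\sum_Z\operatorname{diam}Z\lesssim\sum_{j=0}^k\binom kjC_2^{j+1}(C\sigma)^j(1+C\sigma)^{k-j}\lesssim(1+C_3\sigma)^k.
\]
All $\Lambda_\alpha$ are at most $\frac34$, so also $\operatorname{diam}Z\lesssim(\frac34)^k$. For $1<s\le2$ it follows that
\[
\sum_Z(\operatorname{diam}Z)^s\lesssim\bigl((1+C_3\sigma)(\tfrac34)^{s-1}\bigr)^k.
\]
This tends to zero if $s>s_0:=1+C_3\sigma/\log\frac43$. Hence the points of $B$ with an infinite itinerary form a set of dimension at most $s_0$.

Every other point of $B$ is mapped into $P$ by some $R^k$. By Lemma~\ref{lem:return}, it is determined by this image and its finite itinerary. There are only countably many such points, so $\dimH B\le s_0$. Finally, split $E$ into countably many sets according to the type of the approach that a point starts. By Lemma~\ref{lem:approach}, each of these sets is a Lipschitz image of a subset of $B$. Thus $\dimH E\le s_0=1+C_p\tau^{1/3}$.

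For the lower bound, take small discs in the basins of two different roots. The basins are open and disjoint, so every segment joining the discs meets $E$. Hence an orthogonal projection of $E$ contains an interval, and $\dimH E\ge1$. Near the roots $T$ is the classical Newton map, so the convergence outside $E$ is quadratic.
\end{proof}

\subsection{A Degenerate Example}

Condition (N2) cannot be dropped. For $\mu>0$ consider the quartic
\[
p_\mu(z)=1+\int_0^zs(s+1)(\mu-s)\,ds.
\]
Its critical points are $-1$, $0$ and $\mu$, and $p_\mu\ge1$ on $[-1,\mu]$. So (N1) holds. The intervals $(-1,0)$ and $(0,\mu)$ are trajectories running towards $0$, so (N2) fails.

\begin{theorem}\label{thm:cycles}
For every $\mu$ in a dense $G_\delta$ subset of $(0,\infty)$ there are tolerances $\tau_j\to0$ for which Algorithm~\ref{alg}, applied to $p_\mu$, has an attracting cycle of period greater than one. In particular, $E_{\tau_j}$ has nonempty interior in $\C$.
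\end{theorem}

\begin{proof}
Attracting cycles along which $T$ is smooth persist under small changes of $\mu$. By Baire's theorem, it suffices to find such cycles with $\mu$ in any given compact interval $J\subset(0,\infty)$ and $\eps$ arbitrarily small.

On $(-1,0)\cup(0,\mu)$ the function $|\NF|$ is bounded below, so $T=\mathrm{id}+\eps V$ near each of these points. From $V=\NF|\NF|^{-1/2}$ we find that the real Jacobian matrix there is
\[
DT(x)=\operatorname{diag}\bigl(1+\eps V'(x),\ 1+2\eps V'(x)\bigr),
\]
where $V'$ is the derivative along $\R$. We construct a cycle on which each of the two entries vanishes somewhere.

As $x\uparrow\mu$ and as $x\downarrow-1$, $V'$ tends monotonically to $-\infty$, like the power $-\frac32$ of the distance. So there are unique points $u_+<\mu$ near $\mu$ and $u_->-1$ near $-1$ with
\[
\eps V'(u_+)=-1,\qquad2\eps V'(u_-)=-1.
\]
Their distances from $\mu$ and $-1$ are comparable to $\sigma$. On either side of $0$ the map $T$ is increasing, with $T(0\pm)=\mp\infty$. So there are unique points $w_-<0<w_+$ near $0$ with $Tw_\pm=u_\mp$. All four points depend continuously on $(\eps,\mu)$, and $w_\pm\to0$ as $\eps\to0$.

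While it stays in $(0,\mu)$, the orbit of $u_+$ moves to the left by $\gtrsim\eps$ per step. Let $\nu_+(\eps,\mu)$ be the first time at which its piecewise linear interpolation reaches $w_+$. Define $\nu_-$ in the same way from $u_-$ and $w_-$. Both functions are continuous. We claim that, uniformly on $J$ as $\eps\to0$,
\[
\eps\nu_+\to\Theta_+(\mu)=\int_0^\mu\frac{dx}{|V(x)|},\qquad
\eps\nu_-\to\Theta_-(\mu)=\int_{-1}^0\frac{dx}{|V(x)|}.
\]
Indeed, for fixed $\delta>0$ the orbit of $u_+$ spends $\Oh(1+\delta/\eps)$ steps within $\delta$ of $0$ and $\mu$. All steps from $[\delta,u_+]$ have length $o(1)$, and on $[\delta,\mu-\delta]$ the orbit is the Euler scheme with step $\eps$ for the smooth equation $\dot x=V(x)$. Letting $\eps\to0$ and then $\delta\to0$ proves the claim for $\nu_+$. The proof for $\nu_-$ is the same.

The functions $\Theta_\pm$ are real analytic for $\mu>0$; for $\Theta_+$, substitute $x=\mu s$. Their quotient $\Theta_+/\Theta_-$ equals $1$ at $\mu=1$ and tends to $0$ as $\mu\to0$. After shrinking $J$, we may therefore assume that its derivative does not vanish on $J$. Then
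\[
\Psi(s,\mu)=s\,(\Theta_+(\mu),\Theta_-(\mu))
\]
is a diffeomorphism of $[1,2]\times J$ onto its image. The continuous maps
$\Psi_k(s,\mu)=k^{-1}(\nu_+,\nu_-)\bigl(\tfrac1{ks},\mu\bigr)$
converge uniformly to $\Psi$ as $k\to\infty$. By the stability of the Brouwer degree, their images contain a fixed disc for all large $k$. They thus contain a point of $k^{-1}\mathbb Z^2$.

For the corresponding parameters both $\nu_\pm$ are integers, and
\[
u_+\mapsto\dots\mapsto w_+\mapsto u_-\mapsto\dots\mapsto w_-\mapsto u_+
\]
is a cycle. The Jacobian matrices along it are diagonal, and they include $\operatorname{diag}(0,-1)$ and $\operatorname{diag}(\frac12,0)$. Their product is zero, so the cycle is attracting in $\C$.
\end{proof}

\section{Conclusions}

We have shown that the step size rule of Amrein and Wihler can be analyzed without assumptions on the iterates. In Banach spaces, for tolerances below an explicit bound, it keeps the iterates in the attractor in which they start. For a nondegenerate polynomial, one small tolerance serves almost all initial guesses, and the basin boundaries lie in a set of dimension $1+\Oh(\tau^{1/3})$. Trajectories joining critical points can create attracting cycles at arbitrarily small tolerances.

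We do not claim that the exponent $\frac13$ is optimal. Theorem~\ref{thm:main} does not treat multiple critical points or systems of equations. Nor does it decide individual cases in which (N2) fails. One such case is the test polynomial $z^3-2z-4$ of~\cite{AW}, although the theorem applies to $z^3-2z-4+i\delta$ for every real $\delta\ne0$.

\end{document}
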